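\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newcommand{\e}{\epsilon}
\newcommand{\R}{\mathbb R}
\newcommand{\PP}{\mathbb P}
\newcommand{\QQ}{\mathbb Q}
\newcommand{\DD}{\mathbb D}
\newcommand{\cH}{\mathcal H}
\newcommand{\cG}{\mathcal G}
\newcommand{\one}{\mathbf 1}
\newcommand{\ip}[1]{\langle #1\rangle}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\comb}{comb}

\title{Adversarial Consistency without Uniqueness:\\ A Sharp Smoothness Threshold for Kernel Methods}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

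\begin{abstract}
For absolutely continuous data, Frank proved that a convex loss is adversarially consistent iff the adversarial Bayes classifier is unique up to degeneracy. The necessity of uniqueness is shown with a specially built minimizing sequence. We ask whether uniqueness is still needed for the sequence that kernel ridge regularization selects. For the kernel with Fourier transform $\exp(-(1+|\xi|^2)^{\beta/2})$, the answer changes at $\beta=1/2$. If $\beta<1/2$, and also for all Mat\'ern kernels, the regularized minimizers are consistent for every absolutely continuous distribution, even under vanishing contamination. For every $\beta\geq 1/2$ we construct a counterexample to this statement. When $\beta\geq 1$, which includes the Gaussian kernel, a single smooth distribution forces twice the optimal adversarial risk at every level of regularization.
\end{abstract}

\section{Introduction}

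Adversarial training replaces the adversarial classification risk by a surrogate, usually built from a convex loss. No convex loss is adversarially consistent: a sequence of functions can minimize the surrogate without minimizing the classification risk \cite{Meunier}. Frank \cite{Frank} identified when this happens. For an absolutely continuous distribution, such a sequence exists exactly when the adversarial Bayes classifier is not unique up to degeneracy.

The sequence in \cite{Frank} takes the values $\pm1/n$, in a deliberately bad pattern, on the region where the two classes are tied. A learning algorithm produces one particular sequence, which might avoid such patterns. One could therefore hope to remove the uniqueness hypothesis for natural algorithms. We determine how far this is possible for ridge regularization in a reproducing kernel Hilbert space. Without an adversary, this method is consistent for every universal kernel \cite{Steinwart}. With an adversary, consistency turns out to depend on the smoothness of the kernel.

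\paragraph{Our Contributions:} We find a sharp threshold in a scale of kernels whose Fourier transforms decay like $e^{-|\xi|^\beta}$. Uniqueness can be dropped, in a sense that is stable under vanishing contamination, iff $\beta<1/2$. One might expect the threshold to be $\beta=1$, where the functions in the space become analytic and can no longer vanish on the tied region. The failure begins earlier because of a different effect: the kernel reverses the sign of a wave whose frequency drifts at the right rate.

\paragraph{Paper Outline:} Section~\ref{sec:related} reviews earlier work and Section~\ref{sec:background} fixes notation. Section~\ref{sec:main} states the main theorem and Section~\ref{sec:prelim} collects the tools. The positive result is proved in Section~\ref{sec:upper}, and the counterexamples are built in Section~\ref{sec:lower}. The appendices contain the deferred proofs.

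\section{Related Works}\label{sec:related}

Meunier et al.\ \cite{Meunier} showed that convex losses are adversarially inconsistent, and Frank and Niles-Weed \cite{FNW} characterized the consistent losses. Uniqueness up to degeneracy was introduced in \cite{FrankU} and related to consistency in \cite{Frank}, which is the work closest to ours. The surrogate risk bounds of \cite{FrankB} quantify that result. They apply to all functions, so they retain an additive error when uniqueness fails. Without uniqueness, it is known that thresholding an exact unregularized minimizer gives an optimal classifier \cite{BGM,LT}. Li and Telgarsky \cite{LT} also show that an approximate minimizer is nearly optimal if its threshold is tuned afterwards. Here the threshold is always zero. The papers \cite{Ribeiro,Yadav} develop tractable relaxations of adversarial training for kernel machines.

Our proofs use several classical ideas. Proposition~\ref{prop:kato} is a substitute for Kato's inequality \cite{Kato}, proved with a localized energy estimate of G{\aa}rding type. Energy methods have long been used to show that solutions of higher order equations with absorption have compact support \cite{Bernis}. Lemma~\ref{lem:attack} is a standard subgradient computation; see \cite{BS} for the related duality theory of the adversarial total variation. Lemma~\ref{lem:shell} follows Kneser \cite{Kneser}. The construction in Section~\ref{sec:wave} uses the WKB method and almost analytic extensions.

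\section{Notation and Background}\label{sec:background}

\subsection{Adversarial Surrogate Risks}

A distribution $\DD$ is a probability measure on $\R^d\times\{-1,+1\}$. Its restrictions to the labels $-1$ and $+1$ are measures $\PP_0$ and $\PP_1$ on $\R^d$. We call $\DD$ \emph{absolutely continuous} if $\PP_0+\PP_1$ has a Lebesgue density. Fix $\e>0$ and a norm $\|\cdot\|$ with closed balls $B_r(x)$. The Euclidean norm is $|\cdot|$. Write $S_\e(g)(x)=\sup_{B_\e(x)}g$. The adversarial classification and surrogate risks are
\begin{align*}
R^\e(f;\DD)&=\int S_\e(\one_{f\leq0})\,d\PP_1+\int S_\e(\one_{f>0})\,d\PP_0,\\
R^\e_\phi(f;\DD)&=\int S_\e(\phi\circ f)\,d\PP_1+\int S_\e(\phi\circ-f)\,d\PP_0 .
\end{align*}
Let $R^\e_*(\DD)$ be the infimum of $R^\e(\cdot\,;\DD)$ over Borel functions. If $f$ attains it, then $\{f>0\}$ is an \emph{adversarial Bayes classifier}. The following assumption holds throughout. It covers the hinge, squared hinge, logistic and exponential losses.

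\begin{assumption}
The loss $\phi:\R\to[0,\infty)$ is convex, tends to $0$ at $+\infty$, and is differentiable at $0$ with $c_\phi=-\phi'(0)>0$.
\end{assumption}

The adversarial Bayes classifier is \emph{unique up to degeneracy} if every Borel set lying between the intersection and the union of two adversarial Bayes classifiers is again one.

\begin{theorem}[Frank \cite{Frank}]\label{thm:frank}
Let $\DD$ be absolutely continuous. Every minimizing sequence of $R_\phi^\e$ minimizes $R^\e$ iff the adversarial Bayes classifier is unique up to degeneracy.
\end{theorem}

\subsection{Kernels and Regularized Risks}

Write $\hat f(\xi)=\int f(x)e^{-i\xi\cdot x}dx$ and $\ip\xi=(1+|\xi|^2)^{1/2}$. We study the translation invariant kernels $k_\beta$ defined by
\[\hat k_\beta(\xi)=\exp(-\ip\xi^\beta),\qquad\beta>0 .\]
The kernel $k_2$ is Gaussian. We also treat the Mat\'ern kernels $\hat k(\xi)=\ip\xi^{-2s}$ with $s>d/2$, which include the Laplace kernel. Other bandwidths are obtained by rescaling $\R^d$. With $\sigma=1/\hat k$, the reproducing kernel Hilbert space $\cH$ consists of the real functions with
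\[\|f\|_\cH^2=(2\pi)^{-d}\int\sigma|\hat f|^2\,d\xi<\infty .\]
It embeds continuously and densely in $C_0(\R^d)$, and $\ip{k*\mu,g}_\cH=\int g\,d\mu$ for every finite signed measure $\mu$ and $g\in\cH$. The risk $R^\e_\phi$ is convex and continuous on $\cH$. So for each $\lambda>0$ there is a unique minimizer
\[f_{\DD,\lambda}=\operatorname*{argmin}_{f\in\cH}\;R_\phi^\e(f;\DD)+\lambda\|f\|_\cH^2 .\]

\subsection{The Statistical Consistency of Regularized Risks}

\begin{definition}
The kernel $k$ is \emph{stably consistent for $\DD$} if $R^\e(f_{\DD_j,\lambda_j};\DD)\to R_*^\e(\DD)$ whenever $\lambda_j\to0$ and $\DD_j\to\DD$ in total variation.
\end{definition}

The choice $\DD_j=\DD$ gives the regularization path. One may also let $\DD_j$ be the empirical distribution of $j$ samples, with inputs smoothed by Gaussian noise of scale $s_j$. If $\DD$ is absolutely continuous, $s_j\to0$ and $js_j^d\to\infty$, then these estimates converge in total variation almost surely \cite{Devroye}.

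\section{Main Result}\label{sec:main}

\begin{theorem}\label{thm:main}
The kernel $k_\beta$ is stably consistent for all absolutely continuous distributions, in all dimensions, iff $\beta<1/2$. More precisely, for every $\e>0$:
\begin{enumerate}[label=\Roman*),ref=\Roman*]
\item\label{it:upper} If $k=k_\beta$ with $\beta<1/2$, or if $k$ is a Mat\'ern kernel, then $k$ is stably consistent for every absolutely continuous distribution, in every dimension and for every norm.
\item\label{it:wave} Let $1/2\leq\beta<1$ and $d=1$. Let $\PP_0=\PP_1$ be uniform on $[-\ell,\ell]$ with $\ell$ sufficiently small, so that $R_*^\e(\DD)=1/2$. There are $\lambda_j\to0$ and distributions $\DD_j$ with smooth densities, converging to $\DD$ in total variation, for which
\[\liminf_{j\to\infty}R^\e(f_{\DD_j,\lambda_j};\DD)\geq 3/4 .\]
\item\label{it:analytic} Let $\beta\geq1$ and $0<r<1/2$. In every dimension and for every norm, there is a distribution $\DD$, whose classes have smooth densities with disjoint supports, for which
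\[R_*^\e(\DD)=r\qquad\text{and}\qquad R^\e(f_{\DD,\lambda};\DD)\geq2r\quad\text{for all }\lambda>0 .\]
\end{enumerate}
\end{theorem}

Part~\ref{it:upper} removes the uniqueness hypothesis of Theorem~\ref{thm:frank} for a concrete algorithm, and keeps the same distributional assumption. Parts~\ref{it:wave} and~\ref{it:analytic} show that this improvement stops exactly at $\beta=1/2$. The limit $\DD$ in Part~\ref{it:wave} is essentially the counterexample of \cite{Meunier}. What is new is that the bad functions are exact regularized minimizers. Taking $r$ near $1/2$ in Part~\ref{it:analytic} shows that the Gaussian kernel can have robust accuracy near zero along the whole regularization path.

Here is an informal explanation of the exponent. Put $\omega=\log\sigma$. Suppose the minimizer oscillates around zero on the tied region with local frequency $\xi$. The adversary moves one class to the troughs and the other to the crests. The resulting signed measure is a wave of size one, so the minimizer has amplitude proportional to $e^{-\omega(\xi)}$. This wave has the opposite sign to the minimizer. For a positive definite kernel, that forces the amplitude to decay by a constant factor over each distance $\omega'(\xi)$. Hence $|d\xi/dx|\gtrsim\omega'(\xi)^{-2}$, and the oscillation can penetrate a distance of order
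\[\int_\xi^\infty\omega'(\zeta)^2\,d\zeta .\]
This integral is finite iff $\beta<1/2$.

\section{Preliminary Results}\label{sec:prelim}

\subsection{Minimizers of Regularized Risks}

An \emph{$\eta$-optimal attack} on $g\in\cH$ is a probability measure $\gamma$ on quadruples $(x,y,z,w)$ such that $(x,y)$ has law $\DD$ and, almost surely,
\[z\in B_\e(x),\qquad yg(z)\leq\min_{B_\e(x)}yg+\eta,\qquad -w\in\partial\phi(yg(z)) .\]
Thus $z$ is the perturbed point and $w\geq0$ is its weight. Define
\[\QQ_1(E)=\int w\one_{y=1,\,z\in E}\,d\gamma,\qquad\QQ_0(E)=\int w\one_{y=-1,\,z\in E}\,d\gamma,\qquad\mu_\gamma=\QQ_1-\QQ_0 .\]

\begin{lemma}\label{lem:attack}
There is a $0$-optimal attack $\gamma$ on $f=f_{\DD,\lambda}$ with $2\lambda f=k*\mu_\gamma$. For every event $Z$ and $T>0$, it satisfies $\int_Zw\,d\gamma\leq\phi(0)/T+C_T\gamma(Z)$, where $C_T$ depends only on $\phi$ and $T$.
\end{lemma}

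\begin{lemma}\label{lem:stability}
If $\gamma$ is an $\eta$-optimal attack on $g\in\cH$ and $\|g\|_\infty\leq1$, then
\[\|f_{\DD,\lambda}-g\|_\cH\leq\lambda^{-1}\|2\lambda g-k*\mu_\gamma\|_\cH+(C\eta/\lambda)^{1/2},\]
where $C$ is the Lipschitz constant of $\phi$ on $[-1,1]$.
\end{lemma}

Both lemmas are proved in Appendix~\ref{app:attack}. Call $\DD$ \emph{mirrored} if it is invariant under $(x,y)\mapsto(-x,-y)$. In that case the regularized risk is invariant under $f\mapsto-f(-\,\cdot)$, so its unique minimizer is odd.

\subsection{Expansions and Lipschitz Envelopes}

\begin{lemma}\label{lem:shell}
For each $R$ there is a $C_R$ such that $\vol\{x\in B_R(0):\e\leq\dist(x,E)<\e+t\}\leq C_Rt$ for all $E\subset\R^d$ and $0<t\leq1$.
\end{lemma}

The proof is in Appendix~\ref{app:shell}. For a bounded continuous $v$, define the $1$-Lipschitz envelopes $v^-\leq v\leq v^+$ by
\[v^+(z)=\max_{z'}\big(v(z')-\|z-z'\|\big),\qquad v^-=-(-v)^+ .\]
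When $v$ is small, optimal attacks mostly land where $v$ touches an envelope.

\begin{lemma}\label{lem:envelope}
Let $v$ be continuous with $|v|\leq h$. For all $x\in B_R(0)$ outside a set of volume at most $4C_Rh$, every maximizer of $v$ on $B_\e(x)$ lies in $\{v=v^+\}$ and every minimizer lies in $\{v=v^-\}$.
\end{lemma}
\begin{proof}
By symmetry it suffices to treat maximizers, with the bound $2C_Rh$. The claim holds outside $Y=\{S_\e(v^+)>S_\e(v)\}$. Now
\[S_\e(v^+)(x)=\max_{z'}\big(v(z')-\max(\|z'-x\|-\e,0)\big),\]
and for $x\in Y$ this maximum is attained outside $B_\e(x)$. For such $x$ we get $S_{\e+t}(v^+)(x)\geq S_\e(v^+)(x)+t$ for all small $t>0$. On the other hand, applying Lemma~\ref{lem:shell} to the open sets $\{v^+>s\}$ and integrating over $s\in[-h,h]$ gives
\[\int_{B_R(0)}\big(S_{\e+t}(v^+)-S_\e(v^+)\big)\,dx\leq2C_Rht .\]
Divide by $t$ and apply Fatou's lemma as $t\to0$.
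\end{proof}

\subsection{Cutoff Functions}

Let $\beta<\kappa<1$. When $k$ is a Mat\'ern kernel, we set $\beta=1/4$. The Gevrey class $\cG$ consists of the real, compactly supported functions with $|\partial^\alpha g|\leq C^{|\alpha|+1}(\alpha!)^{1/\kappa}$ for some $C$ and all $\alpha$. It is an algebra, and it contains cutoffs, mollifiers and partitions of unity. Each $g\in\cG$ satisfies $|\hat g(\xi)|\leq Ce^{-c|\xi|^\kappa}$ for some $C,c>0$, and so lies in $\cH$. See \cite[Chapter~1]{Rodino}. The next lemma bounds the interaction of functions with disjoint supports. It is proved in Appendix~\ref{app:shell}.

\begin{lemma}\label{lem:offdiag}
Let $\beta<1$. If $f,g\in\cH$ have disjoint supports and $\supp g$ is compact, then
\[|\ip{f,g}_\cH|\leq\iint K(\|z-z'\|)\,|f(z')|\,|g(z)|\,dz'dz,\qquad K(\rho)=C\rho^{-d-1}\exp\big(C\rho^{-\beta/(1-\beta)}\big),\]
where $C$ depends only on the kernel and the norm.
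\end{lemma}

\section{Limited Smoothness implies Consistency}\label{sec:upper}

We first outline the proof of Part~\ref{it:upper}. By Lemma~\ref{lem:attack}, the function $u=2\lambda f_{\DD,\lambda}$ solves $\sigma(D)u=\mu$ for an attack measure $\mu$. We will see that the excess risk is at most $-\mu(u>0)/c_\phi+o(1)$. If $\sigma(D)$ were $1-\Delta$, Kato's inequality would give $\mu(u>0)\geq0$. That inequality fails for our operators. We prove an asymptotic replacement, which uses the special location of $\mu$ described in Lemma~\ref{lem:envelope}.

Because $\beta<1/2$, we can fix $p>1$ and $\kappa\in(\beta,1)$ with
\begin{equation}\label{eq:exponents}
\kappa(1/\beta-p)>1,\qquad\text{and hence}\qquad 1/p>\beta/(1-\beta).
\end{equation}
Set $q=1/(p-1)$. Let $a:\R\to(-1,1)$ be the odd increasing homeomorphism with $a(r)=\exp(-r^{-q})$ for $r>0$.

\begin{proposition}\label{prop:kato}
Let $k$ be as in Part~\ref{it:upper}. Let $\QQ_0^j,\QQ_1^j$ be tight sequences of measures with bounded masses, and put $\mu_j=\QQ_1^j-\QQ_0^j$. Assume that $u_j=k*\mu_j$ tends to $0$ uniformly and that $v_j=a^{-1}\circ u_j$ satisfies
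\begin{equation}\label{eq:contact}
\QQ_1^j(v_j>v_j^-)+\QQ_0^j(v_j<v_j^+)\to0 .
\end{equation}
Then $\mu_j(u_j>0)\to0$.
\end{proposition}

\begin{proof}
We drop the index $j$. Choose $h>0$ with $|v|\leq h$ and $h\to0$. For a number $r_0\in(0,h)$ to be chosen at the end, define
\[r_x=\max(v^+(x),-v^-(x),r_0),\quad\Phi_x=r_x^{-q},\quad a_x=a(r_x)=e^{-\Phi_x},\quad\delta_x=r_x^{q+1}=\Phi_x^{-p}.\]
Thus $a_x$ bounds $|u(x)|$, and $\delta_x$ is the distance over which this bound changes. All constants below are independent of $j$, $x$ and $r_0$, and $o(1)$ tends to $0$ as $j\to\infty$ uniformly in $x$ and $r_0$. Since $x\mapsto r_x$ is $1$-Lipschitz and at most $h$, for large $j$ we have
\begin{equation}\label{eq:slow}
|\Phi_z-\Phi_x|\leq C\quad\text{and}\quad\delta_x/2\leq\delta_z\leq2\delta_x\qquad\text{whenever }\|z-x\|\leq10\delta_x .
\end{equation}
Call a locally Lipschitz function $g$ \emph{slow} if $|g(z)|\leq Ca_z$ and $|\nabla g(z)|\leq Ca_z/\delta_z$ almost everywhere. The derivative $a'(r)=qr^{-q-1}a(r)$ is increasing for small $r>0$, so the functions $U^\pm=a\circ v^\pm$ are slow. They satisfy $U^-\leq u\leq U^+$.

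Fix $\theta\in\cG$ with $\one_{B_1(0)}\leq\theta\leq\one_{B_2(0)}$ and put $\zeta=\theta(\cdot/4)$. For $g\in\cG$, write $g_x(z)=g((z-x)/\delta_x)$. Define
\[dm(x)=e^{-\|x\|}a_x^{-1}\delta_x^{-d}\,dx,\qquad W(z)=\int\theta_x(z)^2\,dm(x).\]
By \eqref{eq:slow}, $W(z)$ is comparable to $e^{-\|z\|}/a_z$, and $|\nabla W(z)|\leq CW(z)/\delta_z$.

\emph{Step 1: Cutoffs almost commute with a truncated symbol.} Let $\sigma_x=\max(\sigma,e^{\Phi_x/4})$, and let $\ip{\cdot,\cdot}_x$ and $\|\cdot\|_x$ be the inner product and norm on $\cH$ with $\sigma_x$ in place of $\sigma$. As a function of $T=\ip\xi^\kappa$, $\log\sigma$ is at most $CT^{\beta/\kappa}$ and has derivative between $0$ and $CT^{\beta/\kappa-1}$. Where $\log\sigma\geq\Phi_x/4$, this derivative is therefore at most $C\Phi_x^{1-\kappa/\beta}$. By \eqref{eq:exponents}, there is a positive number $\hbar=o(1)$ with
\begin{equation}\label{eq:holder}
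|\log\sigma_x(\xi)-\log\sigma_x(\xi')|\leq C\Phi_x^{1-\kappa/\beta}|\xi-\xi'|^\kappa\leq\hbar\,(\delta_x|\xi-\xi'|)^\kappa .
\end{equation}
Let $M$ be the Fourier multiplier with symbol $\sigma_x^{1/2}$. For fixed $g\in\cG$, Young's inequality on the Fourier side gives
\begin{equation}\label{eq:commute}
\|Mg_xM^{-1}-g_x\|_{L^2\to L^2}\leq\int|\hat g(\xi)|\big(e^{\hbar|\xi|^\kappa}-1\big)\,d\xi\leq C\hbar .
\end{equation}
In particular, $\|g_xf\|_x\leq C\|f\|_x$ for all $f\in\cH$.

\emph{Step 2: Localizing the equation.} We claim that every $\psi\in\cH$ supported in $B_{3\delta_x}(x)$ satisfies
\begin{equation}\label{eq:local}
\Big|\int\psi\,d\mu-\ip{\zeta_xu,\psi}_x\Big|\leq o(1)\|\psi\|_{L^1}.
\end{equation}
Write $\int\psi\,d\mu=\ip{\zeta_xu,\psi}_\cH+\ip{(1-\zeta_x)u,\psi}_\cH$. We have $0\leq\sigma_x-\sigma\leq e^{\Phi_x/2}\hat k$ and $\|\zeta_xu\|_{L^1}\leq Ca_x$. So the first term differs from $\ip{\zeta_xu,\psi}_x$ by at most $Ce^{-\Phi_x/2}\|\psi\|_{L^1}$.

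For the second term, take $z\in B_{3\delta_x}(x)$ and $z'\notin B_{4\delta_x}(x)$, and put $\rho=\|z-z'\|\geq\delta_x$. If $\rho\leq1$, then $r_{z'}\leq r_x+4\rho\leq5\rho^{1/(q+1)}$. Since $q/(q+1)=1/p$, for all such $z,z'$ we obtain
\[|u(z')|\leq\min\big(a(h),\,C\exp(-c\rho^{-1/p})\big).\]
By \eqref{eq:exponents}, the radial function $K(\rho)\exp(-c\rho^{-1/p})$ is integrable on $\R^d$. Lemma~\ref{lem:offdiag} and dominated convergence now prove \eqref{eq:local}.

\emph{Step 3: The measure $W\mu$ almost annihilates slow functions.} Let $\psi$ be supported in $B_{2\delta_x}(x)$, with $|\psi|\leq1$ and Lipschitz constant at most $1/\delta_x$. Mollify $\psi$ at scale $\hbar\delta_x$ with a fixed mollifier from $\cG$ to get $\tilde\psi$. Then $|\psi-\tilde\psi|\leq C\hbar\one_{B_{3\delta_x}(x)}$. The Fourier transform of the rescaled mollifier is at most $C\exp(-c(\hbar\delta_x|\xi|)^\kappa)$. As $c\hbar^\kappa\geq\hbar$ for large $j$, its product with $\sigma_x$ is at most $C\sigma_x(0)=Ce^{\Phi_x/4}$ by \eqref{eq:holder}. Thus $\tilde\psi\in\cH$ and
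\[|\ip{\zeta_xu,\tilde\psi}_x|\leq Ce^{\Phi_x/4}\|\zeta_xu\|_{L^2}\|\psi\|_{L^2}=o(1)\,\delta_x^d .\]
Together with \eqref{eq:local}, this gives $|\int\psi\,d\mu|\leq o(1)\big(\delta_x^d+|\mu|(B_{3\delta_x}(x))\big)$. For slow $g$, apply this bound to $\psi=\theta_x^2g/(Ca_x)$ and integrate against $a_x\,dm(x)$. Fubini's theorem and \eqref{eq:slow} yield
\begin{equation}\label{eq:annihilate}
\int Wg\,d\mu=o(1).
\end{equation}

\emph{Step 4: An energy inequality.} Put $E_x=\|\theta_xu\|_x^2$ and $E_x'=\|\zeta_xu\|_x^2$. Let $F=M(\zeta_xu)$ and $T=M\theta_xM^{-1}$. By \eqref{eq:commute}, $\|T\|\leq C$ and $\|T-T^*\|\leq C\hbar$ on $L^2$. Since $\theta_x\zeta_x=\theta_x$,
\[\ip{\zeta_xu,\theta_x^2u}_x=\ip{F,T^2F}_{L^2}\geq\|TF\|_{L^2}^2-C\hbar\|F\|_{L^2}^2=E_x-C\hbar E_x' .\]
So \eqref{eq:local} implies
\begin{equation}\label{eq:localenergy}
\int\theta_x^2u\,d\mu\geq E_x-C\hbar E_x'-o(1)\,a_x\delta_x^d .
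\end{equation}
Write $\zeta$ as a finite sum of functions $g\in\cG$, each supported in a ball $B_{1/4}(c)$ with $\|c\|\leq9$. If $x'\in B_{\delta_x/4}(x+\delta_xc)$, then $\theta_{x'}=1$ on $\supp g_x$, and $\sigma_{x'}$ is comparable to $\sigma_x$ by \eqref{eq:slow}. Hence $\|g_xu\|_x^2\leq CE_{x'}$. Averaging over $x'$ and summing over $g$ gives
\[E_x'\leq C\delta_x^{-d}\int_{B_{10\delta_x}(x)}E_{x'}\,dx',\qquad\text{and so}\qquad\int E_x'\,dm\leq C\int E_x\,dm .\]
The last integral is finite because $r_x\geq r_0$. Integrating \eqref{eq:localenergy} against $m$, we conclude that
\begin{equation}\label{eq:energy}
\int Wu\,d\mu\geq-o(1).
\end{equation}

\emph{Step 5: The two envelopes are close.} By \eqref{eq:annihilate} and \eqref{eq:energy},
\[\int W\,(U^++U^--2u)\,d(\QQ_1-\QQ_0)\leq o(1).\]
The integrand is bounded by a constant. By \eqref{eq:contact}, $u=U^-$ outside a set of $\QQ_1$-measure $o(1)$, and $u=U^+$ outside a set of $\QQ_0$-measure $o(1)$. Therefore
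\begin{equation}\label{eq:gap}
\int e^{-\|z\|}\,\frac{U^+(z)-U^-(z)}{a_z}\,d(\QQ_0+\QQ_1)=o(1).
\end{equation}
Let $G(z)=\max(U^+(z),0)/a_z\in[0,1]$. Suppose that $r_z>r_0$ and $U^+(z)-U^-(z)<a_z$. Then either $0<U^-(z)\leq U^+(z)=a_z$ or $U^+(z)<0$, and in both cases $G(z)=\one_{u>0}(z)$. The same equality holds where $v^+=v^-=0$. Hence
\[|G-\one_{u>0}|\leq(U^+-U^-)/a_z\qquad\text{outside }\{0<\max(v^+,-v^-)\leq r_0\}.\]
The exceptional set decreases to $\emptyset$ as $r_0\to0$. Choose $r_0$, depending on $j$, so that its $(\QQ_0+\QQ_1)$-measure tends to $0$. If $\chi$ is a fixed Lipschitz function with compact support, then $\chi G/W$ is slow, so $\int\chi G\,d\mu\to0$ by \eqref{eq:annihilate}. Then \eqref{eq:gap} gives $\int\chi\one_{u>0}\,d\mu\to0$, and tightness completes the proof.
\end{proof}

\begin{proof}[Proof of Part~\ref{it:upper} of Theorem~\ref{thm:main}]
Let $f_j=f_{\DD_j,\lambda_j}$, let $\gamma_j$ be the attack from Lemma~\ref{lem:attack}, and put $\mu_j=\mu_{\gamma_j}$ and $u_j=2\lambda_jf_j=k*\mu_j$. Comparison with the zero function gives $\lambda_j\|f_j\|_\cH^2\leq\phi(0)$. So $u_j\to0$ in $\cH$ and uniformly.

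The bound on the weights in Lemma~\ref{lem:attack} shows that $\QQ_0^j,\QQ_1^j$ are tight with bounded masses. The functions $v_j=a^{-1}\circ u_j$ tend to $0$ uniformly, and they have the same maximizers and minimizers as $f_j$ on every ball. Let $Y_j$ be the exceptional set of Lemma~\ref{lem:envelope} for $v_j$. Its volume in each fixed ball tends to $0$. Since $\DD$ is absolutely continuous and $\DD_j\to\DD$ in total variation, $\gamma_j(x\in Y_j)\to0$. The bound on the weights then gives \eqref{eq:contact}. By Proposition~\ref{prop:kato}, $\mu_j(f_j>0)\to0$.

Fix $g\in\cH$ with $0\leq g\leq1$, and let $L(g;\DD)=\int S_\e(1-g)\,d\PP_1+\int S_\e(g)\,d\PP_0$. Under $\gamma_j$, some perturbation of $x$ is misclassified by $f_j$ iff $z$ is misclassified. Thus
\[R^\e(f_j;\DD_j)-L(g;\DD_j)\leq\int y\,(g-\one_{f_j>0})(z)\,d\gamma_j .\]
By convexity of $\phi$, the number $(c_\phi-w)y$ is nonnegative if $f_j(z)>0$ and nonpositive if $f_j(z)\leq0$. Its product with $(g-\one_{f_j>0})(z)$ is therefore nonpositive, and
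\[c_\phi\big(R^\e(f_j;\DD_j)-L(g;\DD_j)\big)\leq\int(g-\one_{f_j>0})\,d\mu_j=\ip{u_j,g}_\cH-\mu_j(f_j>0)\to0 .\]
Convergence in total variation gives $\limsup_jR^\e(f_j;\DD)\leq L(g;\DD)$.

Finally, given a Borel set $E$, let $g$ be the mollification of $\one_{E\cap B_R(0)}$ at scale $t$ by a nonnegative mollifier from $\cG$. The sets $\{\dist(\cdot,E)=\e\}$ and $\{\dist(\cdot,E^C)=\e\}$ are Lebesgue null by Lemma~\ref{lem:shell}. Letting $t\to0$ and then $R\to\infty$ shows that $\inf_gL(g;\DD)\leq R^\e(\one_E;\DD)$. Take the infimum over $E$.
\end{proof}

\section{Consistency Requires $\beta<1/2$}\label{sec:lower}

Both counterexamples use mirrored distributions, so the regularized minimizer is odd. The work is to show that it does not vanish on the tied region.

\subsection{Analytic Kernels}

\begin{proof}[Proof of Part~\ref{it:analytic} of Theorem~\ref{thm:main}]
Let $\|e\|=1$, and let $\nu$ be a smooth probability density supported in $B_{\e/8}(\e e/4)$. Let $\PP_1$ have density $r\nu+(1/2-r)\nu(\cdot-5\e e)$, and let $\PP_0$ be its reflection through the origin. Each class has a central cluster of mass $r$, and every point of these clusters can be moved anywhere in $B_{\e/2}(0)$. So $R_*^\e\geq r$, and the complement of $B_{2\e}(-5\e e)$ attains this value.

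A function in $C_0(\R^d)$ that equals $0$ on $B_{2\e}(0)$ and $\pm1$ on $B_{2\e}(\pm5\e e)$ has surrogate risk below $\phi(0)$. By density, so does some $g\in\cH$. By convexity, $tg$ has regularized risk below $\phi(0)$ for small $t>0$. Hence $f_{\DD,\lambda}\neq0$. For $\beta\geq1$, Cauchy--Schwarz gives $\int e^{|\xi|/4}|\hat f|<\infty$ for all $f\in\cH$, so $f_{\DD,\lambda}$ is real analytic. It is also odd, so it takes both signs on $B_{\e/2}(0)$. Both central clusters are therefore misclassified.
\end{proof}

\subsection{Kernels with $1/2\leq\beta<1$}\label{sec:wave}

Now $\cH$ contains functions that vanish on intervals, so the last argument fails. We instead construct an approximate minimizer together with its attack, and then read off the distribution. We start from a wave whose sign is reversed by $k=k_\beta$. We replace the wave by point masses at or near the extrema of its image, and we add a monotone background that lets the wave terminate. Throughout, $d=1$, $\|\cdot\|=|\cdot|$, and $\kappa\in(\beta,1)$ is fixed.

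\paragraph{The wave.} Let $\Xi$ be a large parameter. Put $N=\Xi^\beta$, $\tau=N/\Xi$ and $t(\xi)=\beta\xi^{\beta-1}$. Define a frequency $\xi(x)$, a phase $\psi(x)$ and an amplitude $A(x)$ by
\begin{equation}\label{eq:ode}
\xi'=-\frac{2(\pi-N^{-3/4})}{t(\xi)^2},\quad\xi(0)=\Xi,\qquad\psi(x)=\int_0^x\xi,\qquad A(x)=\hat k(\xi(x)).
\end{equation}
The ratio $Y=\xi/\Xi$ solves $Y'=-c_\Xi Y^{2-2\beta}$ with $0<c_\Xi\leq8\pi\Xi^{1-2\beta}$, and this coefficient is bounded because $\beta\geq1/2$. So there is an $\ell_0>0$, independent of $\Xi$, such that $\xi$ is holomorphic on the disc $|x|\leq5\ell_0$ with $|\xi/\Xi-1|\leq1/100$. Fix $\ell\leq\min(\ell_0,\e/10)$ and $0<\delta<\ell/100$, and put $J=[-2\ell,2\ell]$. All statements below hold for large $\Xi$, with constants and cutoffs that do not depend on $\Xi$. On $J$,
\begin{equation}\label{eq:A}
e^{-1.1N}\leq A\leq e^{-0.9N},\qquad\frac6{\beta\tau}\leq(\log A)'\leq\frac7{\beta\tau}.
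\end{equation}
Thus $A$ grows by more than any power of $\Xi$ over a fixed distance.

Call a function \emph{regular} if it is real on $J$ and holomorphic on a complex neighborhood of $J$, where the neighborhood and a bound for the function are independent of $\Xi$. Call $\Theta$ a \emph{phase} if $\Theta-\psi$ is regular. Phases are increasing on $J$. For a phase $\Theta$ and a smooth $g$ supported in $J$, define the measure
\[\comb(\Theta,g)=\frac\pi2\sum_n(-1)^n\frac{g(z_n)}{\Theta'(z_n)}\,\boldsymbol\delta_{z_n},\qquad\text{where }\Theta(z_n)=\pi n\]
and $\boldsymbol\delta_z$ is the unit mass at $z$. The next lemma is proved in Appendix~\ref{app:wave}. Its last part is the sign reversal.

\begin{lemma}\label{lem:wave}
Fix $\chi\in\cG$ supported in the interior of $J$, and let $\Theta$ be a phase.
\begin{enumerate}[(a)]
\item If $\supp\chi\subset(-\infty,x_*)$ for a fixed $x_*\in J$, then $f=k*(\chi\cos\Theta)$ satisfies $\|f\|_\infty,\|f'\|_\infty,\|f\|_\cH^2\leq A(x_*)$.
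\item If $g$ is regular, then $\|k*(\comb(\Theta,\chi g)-\chi g\cos\Theta)\|_\cH^2\leq e^{-1.4N}$.
\item On every fixed closed set disjoint from $\supp\chi$, we have $k*(\chi\cos\psi)=O(e^{-3N})$.
\item There are regular $\rho_1,\rho_2$ such that, on every fixed compact subset of the interior of $\{\chi=1\}$,
\[k*(\chi\cos\psi)=U+O(e^{-3N}),\qquad U=-M\cos\vartheta,\quad M=Ae^{\rho_1/N},\quad\vartheta=\psi-N^{-3/4}+\rho_2/N .\]
\end{enumerate}
\end{lemma}

Differentiating gives $U'=B\sin\Psi$, where $B$ is comparable to $\Xi A$ and $\Psi=\vartheta-\arctan(M'/(M\vartheta'))$. The function $N(\Psi-\vartheta)$ is regular, so $\Psi$ is a phase. Put $\alpha=\psi-\Psi=N^{-3/4}+O(1/N)$ and $\alpha_0=N^{-2/3}$. Then
\begin{equation}\label{eq:split}
\cos\psi=g_1\cos\Psi+g_2\cos(\Psi+\alpha_0),\qquad g_1=\frac{\sin(\alpha_0-\alpha)}{\sin\alpha_0},\quad g_2=\frac{\sin\alpha}{\sin\alpha_0}.
\end{equation}
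The functions $g_1,g_2$ are regular and positive on $J$, and they tend uniformly to $1$ and $0$. Since the amplitude increases, a point slightly to the left of an extremum of $U$ still sets a record.

\begin{lemma}\label{lem:record}
Let $z\in[2\delta,\ell+\delta]$ satisfy $\Psi(z)=\pi n-s$ with $0\leq s\leq\alpha_0$, and let $y=(-1)^n$. Then $yU(z)\leq-A(z)/2$, and
\[yU(z')-yU(z)\geq cA(z)\min\big(s\,\Xi\,(z-z'),\,1/N\big)\qquad\text{for }0\leq z'\leq z .\]
If $s=0$, then also $yU(z')\geq yU(z)$ whenever $\pi n\leq\Psi(z')\leq\pi(n+2)-N^{-1/3}$.
\end{lemma}
\begin{proof}
We have $yU(z)=-M(z)(1-O(N^{-4/3}))$. By \eqref{eq:A}, $M$ is increasing, and over half a period it grows by a factor between $1+c/N$ and $1+C/N$. This proves the inequality when $\Psi(z')\leq\pi(n-1)$. Where $\pi(n-1)\leq\Psi\leq\pi n$, the function $yU$ decreases. Its slope is at most $-cs\,\Xi A(z)$ where $\pi n-\pi/2\leq\Psi\leq\pi n-s$, and its value at $\Psi=\pi n-\pi/2$ is $O(A(z)/N)$. This covers the remaining $z'\leq z$. On the interval in the last claim, $yU$ first increases and then decreases. Its final value is at least $-(1+C/N)(1-cN^{-2/3})M(z)$, which exceeds $yU(z)$.
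\end{proof}

\paragraph{The background.} Choose $x_1=\ell+O(1/\Xi)$ with $\Psi(x_1)\in\pi/2+2\pi\mathbb Z$. We need a function of negligible norm whose slope passes from negligible to dominant within a fraction of a period. Put $h=(\log\Xi)^{-4}$.

\begin{lemma}\label{lem:background}
There is a $b\in\cH$ with $\|b\|_\cH^2\leq e^{-1.7N}$ that vanishes on $(-\infty,x_1-2h]$, is nondecreasing on $(-\infty,3\e]$, and satisfies
\[b'\leq A/\Xi\ \text{ on }[0,x_1],\qquad b'\geq\Xi^2A\ \text{ on }[x_1+1/\Xi,\,x_1+h],\qquad b'\geq A(2\ell)\ \text{ on }[x_1+h,\,3\e].\]
\end{lemma}
\begin{proof}
Take $\theta\in\cG$ with $\one_{[-1,1]}\leq\theta\leq\one_{[-2,2]}$, and define the nonnegative function
\[G(s)=\frac{A(x_1)}\Xi\,e^{7s/(\beta\tau)}\cosh^2\big(2\sqrt{\Xi s}\,\log\Xi\big)\,\theta(s/h)+A(2\ell)\big(1-\theta(2s/h)\big)\one_{s>0}.\]
Let $b(x)$ be the product of $\int_{-\infty}^{x-x_1}G$ with a fixed cutoff from $\cG$ that equals $1$ on $[-\e,3\e]$. The $\cosh^2$ factor is an entire function of $s$. It lies in $[0,1]$ for $s\leq0$ and is at least $\Xi^4/4$ for $s\geq1/\Xi$. With \eqref{eq:A}, this gives the bounds on $b'$.

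Because $\beta\geq1/2$, both $1/\tau$ and $\sqrt\Xi$ are at most $N$. So the exponential and $\cosh^2$ factors are bounded by $e^{o(N)}$ on the complex disc $|s|\leq3h$. Cauchy's estimates and the product rule give $|b^{(n)}|\leq A(2\ell)e^{o(N)}(C/h)^n(n!)^{1/\kappa}$ for all $n$. Hence $|\hat b(\zeta)|\leq A(2\ell)e^{o(N)}e^{-c(h|\zeta|)^\kappa}$. Since $\kappa>\beta$, it follows that $\|b\|_\cH^2\leq A(2\ell)^2e^{o(N)}\exp(Ch^{-C})\leq e^{-1.7N}$.
\end{proof}

\begin{proof}[Proof of Part~\ref{it:wave} of Theorem~\ref{thm:main}]
Every point of $[-\ell,\ell]$ can be moved to the origin, so $R^\e_*(\DD)=1/2$. Choose nonnegative $\chi_0,\chi_1,\chi_2\in\cG$ supported in $[-2\delta,3\delta]$, $[2\delta,\ell-\delta]$ and $[\ell-2\delta,\ell+3\delta]$ respectively, whose sum $\chi$ is at most $1$ and equals $1$ on $[-\delta,\ell+2\delta]$. Define
\[V=k*(\chi\cos\psi)+b,\qquad\mu=\comb(\Psi,\chi_1g_1)+\comb(\Psi+\alpha_0,\chi_1g_2)+\comb(\psi,\chi_2).\]
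By \eqref{eq:split}, $V-k*\mu$ is the sum of $b$, $k*(\chi_0\cos\psi)$, and three terms covered by Lemma~\ref{lem:wave}(b). Using Lemma~\ref{lem:wave}(a) and \eqref{eq:A},
\begin{equation}\label{eq:residual}
\|V-k*\mu\|_\cH^2\leq CA(4\delta).
\end{equation}
The approximate minimizer will be a multiple of the odd function $u(X)=V(X-\e)-V(-X-\e)$. Note that $\|u\|_\infty\to0$ as $\Xi\to\infty$.

\emph{Step 1: The shape of $u$.} Write $\tilde u(x)=u(\e+x)=V(x)-V(-2\e-x)$. Split $\chi$ into pieces supported in $(-\infty,\delta)$ and $(0,\infty)$. Parts (a) and (c) of Lemma~\ref{lem:wave} give $|V|\leq A(\delta)+O(e^{-3N})$ on $(-\infty,0]$. Part (c) also gives $\tilde u=V+O(e^{-3N})$ on $[0,\infty)$. Consequently:
\begin{enumerate}[(i)]
\item $|\tilde u|\leq3A(\delta)=o(A(2\delta))$ on $[-2\e,0]$;
\item $\tilde u=U+b+O(e^{-3N})$ on $[0,\ell+\delta]$;
\item $\tilde u$ is within $O(e^{-3N})$ of a nondecreasing function on $[x_1,3\e]$.
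\end{enumerate}
To see (iii), note that $U'\geq0$ on $[x_1,x_1+1/\Xi]$ by the choice of $x_1$. From there to $x_1+h$ we have $b'\geq|U'|$. Beyond that point $V'\geq0$, by Lemma~\ref{lem:wave}(a).

\emph{Step 2: Placing the data.} For a data point $X$, the values of $u$ on $B_\e(X)$ are those of $\tilde u$ on $[X-2\e,X]$. For each atom $z$ of $\mu$, with sign $y$, we place data of the same mass and label $y$, and attack it to the point $\e+z$. We choose the positions $X$ so that $z$ minimizes $y\tilde u$ on $[X-2\e,X]$ up to $O(e^{-3N})$. Every atom satisfies $\Psi(z)=\pi n-s$ with $y=(-1)^n$, where $s$ equals $0$, $\alpha_0$ or $\alpha(z)$ for the three combs.
\begin{itemize}
\item For the first comb, spread the mass uniformly over the interval $\{X:\pi n\leq\Psi(X)\leq\pi(n+2)-N^{-1/3}\}$. For the second comb, put it at $X=z$. In both cases $b=0$ to the left of $X$, so (i), (ii) and Lemma~\ref{lem:record} apply.
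\item For a negative atom of the third comb, put $X=z$. If $z\leq\ell+\delta$, the same argument applies, because adding the nondecreasing function $b\geq0$ preserves a running maximum. There is such an atom in $(x_1,\ell+\delta]$, so (iii) covers all the later ones.
\item For a positive atom $z\leq x_1$ of the third comb, put $X=z$. For $0\leq z'\leq z$ we have $b(z)-b(z')\leq A(z)(z-z')/\Xi$. This is below the margin in Lemma~\ref{lem:record}, since $s\geq N^{-3/4}/2$ and $N=o(\Xi)$. Also $\tilde u(z)\leq-A(z)/3$, so (i) covers $z'<0$.
\item For a positive atom $z>x_1$, put $X=z+2\e$ and use (iii).
\end{itemize}
Add the mirror image of the data and of the attack. We obtain a finite measure $\Pi$ on triples $(X,y,z)$, where $z$ now denotes the attacked point. The signed measure $\bar\mu=\int y\,\boldsymbol\delta_z\,d\Pi$ is the translate of $\mu$ by $\e$ minus its reflection. So $\|u-k*\bar\mu\|_\cH^2\leq CA(4\delta)$ by \eqref{eq:residual}.

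An atom of the first comb has mass $(\pi/2)\chi_1g_1/\Psi'$ and is spread over a length $(2\pi+o(1))/\Psi'$. For each label, the resulting density therefore tends to $\chi_1/4$ in $L^1$. The second comb has mass $o(1)$, and the third has mass at most $3\delta$. Each class of $\DD$ has density $1/(4\ell)$ on $[-\ell,\ell]$. Hence the $(X,y)$-marginal of $\Pi$ is within $C_0\delta$ of $\ell\,\DD$ in total variation, for an absolute constant $C_0$.

\emph{Step 3: The exact minimizer.} Fix $L\geq1$, let $-w$ be the left derivative of $\phi$ at $yLu(z)$, and put $Z=\int w^{-1}d\Pi$. As $\Xi\to\infty$, $w\to c_\phi$ uniformly, so $Z$ is comparable to $\ell/c_\phi$. Let $\gamma$ be the law of $(X,y,z,w)$ under the probability measure $\Pi/(Zw)$, and let $\DD'$ be the law of $(X,y)$. Then $\DD'$ is mirrored and lies within $O(\delta/\ell)$ of $\DD$. The measure $\gamma$ is an $O(e^{-3N})$-optimal attack on $Lu$ for $\DD'$, and $\mu_\gamma=\bar\mu/Z$. With $\lambda=1/(2LZ)$, Lemma~\ref{lem:stability} shows that $f=f_{\DD',\lambda}$ satisfies
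\[\|f-Lu\|_\cH^2\leq CA(4\delta).\]
Take a nonzero, nonnegative $\chi_3\in\cG$ supported in $[10\delta,11\delta]$. By Lemma~\ref{lem:wave}(a) and \eqref{eq:A},
\[\Big|\int(f-Lu)(\e+x)\,\chi_3\cos\vartheta\,dx\Big|\leq C\big(A(4\delta)A(12\delta)\big)^{1/2}=o(A(10\delta)).\]
On the other hand, (ii) gives
\[\int\tilde u\,\chi_3\cos\vartheta\,dx=-\int\chi_3M\cos^2\vartheta\,dx+O(e^{-3N})\leq-cA(10\delta).\]
So $f(\e+x_*)\neq0$ for some $x_*\in[10\delta,11\delta]$.

This conclusion persists if we convolve $\DD'$ with a sufficiently narrow, even, smooth probability density. Indeed, bounded subsets of $\cH$ are uniformly equicontinuous, so the surrogate risks converge uniformly on them as the width tends to $0$. By strong convexity, the minimizers converge in $\cH$. The smoothed distribution is still mirrored and within $O(\delta/\ell)$ of $\DD$.

\emph{Step 4: The risk.} The function $f$ is odd. As $f(0)=0$, all of class $+1$ is misclassified under $\DD$. Moreover, $f$ is positive at one of the points $\pm(\e+x_*)$, so class $-1$ is misclassified on $[11\delta,\ell]$ or on $[-\ell,-11\delta]$. Therefore
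\[R^\e(f;\DD)\geq\frac34-\frac{11\delta}{4\ell}.\]
To finish, take $\delta_j\to0$ and $L_j\to\infty$, and choose $\Xi_j$ large enough for each $j$.
\end{proof}

\section{Conclusion}

Whether convex adversarial training needs a unique adversarial Bayes classifier depends on the regularizer. Mat\'ern kernels and the kernels $k_\beta$ with $\beta<1/2$ are stably consistent for all absolutely continuous data, and no kernel $k_\beta$ with $\beta\geq1/2$ has this property. In the range $1/2\leq\beta<1$, our counterexample is one dimensional and uses a vanishing contamination. We do not know whether a single uncontaminated density can fail in this range. Part~\ref{it:upper} covers smoothed samples, and the case of unsmoothed samples also remains open.

\appendix

\section{Optimality Conditions--- Proofs of Lemmas~\ref{lem:attack} and~\ref{lem:stability}}\label{app:attack}

\begin{proof}[Proof of Lemma~\ref{lem:attack}]
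The quadruples allowed in a $0$-optimal attack on $f$ form a closed set $\Sigma$. Its sections $\Sigma_{x,y}$ are nonempty and compact, and $w$ is bounded on $\Sigma$ because $f$ is bounded. By Prokhorov's theorem, the $0$-optimal attacks form a weakly compact convex set. So does their image $\mathcal K\subset\cH$ under $\gamma\mapsto k*\mu_\gamma$. By Danskin's formula and dominated convergence, the one-sided derivative of $R_\phi^\e$ at $f$ in a direction $g\in\cH$ is
\[\int\max_{(z,w)\in\Sigma_{x,y}}\big(-wyg(z)\big)\,d\DD=-\min_{u\in\mathcal K}\ip{u,g}_\cH ,\]
where the equality follows by selecting a maximizer measurably. If $2\lambda f\notin\mathcal K$, separation gives a $g$ with $2\lambda\ip{f,g}_\cH<\min_{u\in\mathcal K}\ip{u,g}_\cH$. This $g$ is a descent direction for the regularized risk, which is impossible.

Let $m=yf(z)$. Then $\int wm\,d\gamma=2\lambda\|f\|_\cH^2\geq0$, and convexity gives $wm\leq\phi(0)-\phi(m)\leq\phi(0)$. Hence $\int_{m<-T}w\,d\gamma\leq\phi(0)/T$. On $\{m\geq-T\}$, the weight is at most the absolute value of the left derivative of $\phi$ at $-T$.
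\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:stability}]
Let $f=f_{\DD,\lambda}$. By convexity,
\[R_\phi^\e(f;\DD)\geq\int\phi(yf(z))\,d\gamma\geq R_\phi^\e(g;\DD)-C\eta-\ip{k*\mu_\gamma,f-g}_\cH .\]
The regularized risk of $f$ is at most that of $g$, so
\[\lambda\|f-g\|_\cH^2\leq\ip{k*\mu_\gamma-2\lambda g,\,f-g}_\cH+C\eta .\]
Apply Cauchy--Schwarz and solve the quadratic inequality.
\end{proof}

\section{Volume and Kernel Estimates--- Proofs of Lemmas~\ref{lem:shell} and~\ref{lem:offdiag}}\label{app:shell}

\begin{proof}[Proof of Lemma~\ref{lem:shell}]
We may assume that $E\subset B_{R+\e+1}(0)$. It suffices to prove
\[\vol\{\dist(\cdot,E)<\e+t\}\leq(1+t/\e)^d\vol\{\dist(\cdot,E)<\e\}.\]
Suppose first that $E$ is finite. Assign each point of $\R^d$ to its nearest point of $E$, breaking ties by a fixed order. By the triangle inequality, each cell is star-shaped about its center. Shrinking a cell toward its center by the factor $\e/(\e+t)$ therefore maps its part of $\{\dist<\e+t\}$ into its part of $\{\dist<\e\}$. Summing over cells proves the inequality. For general $E$, take finite sets that increase to a dense subset of $E$.
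\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:offdiag}]
Let $s\geq0$ and $n=\lceil s\rceil+d+1$. Cauchy's estimate on a disc of radius $\ip\xi/4$ in the variable $\xi_i$ gives $|\partial_i^n\ip\xi^s|\leq8^nn!\,\ip\xi^{-d-1}$. So, away from the origin, the inverse Fourier transform of $\ip\xi^s$ is a function of $v$ bounded by $C^nn!\,\|v\|^{-n}$. This settles the Mat\'ern case.

For $k_\beta$, expand $\sigma=\sum_m\ip\xi^{\beta m}/m!$ inside the inner product, which is justified by dominated convergence. For $s=\beta m$ we have $n!\leq C^{m+1}(m!)^\beta$. The sum of the resulting bounds at distance $\rho$ is at most
\[C\rho^{-d-1}\sum_{m\geq0}\frac{C^m\max(1,1/\rho)^{\beta m+1}}{(m!)^{1-\beta}}\leq K(\rho).\qedhere\]
\end{proof}

\section{Oscillatory Integrals--- Proof of Lemma~\ref{lem:wave}}\label{app:wave}

We begin with a contour shift. For large $D$, let $n=\lceil D^\kappa\rceil$ and extend $\chi$ by
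\[\tilde\chi(x+iy)=\sum_{m\leq n}\chi^{(m)}(x)\frac{(iy)^m}{m!},\qquad\text{so that}\qquad\bar\partial\tilde\chi=\chi^{(n+1)}(x)\frac{(iy)^n}{2\,n!}.\]
For $|y|\leq y_D=c_0D^{\kappa-1}$ with $c_0$ small, the Gevrey bounds give $|\tilde\chi|\leq C$ and $|\bar\partial\tilde\chi|\leq Ce^{-D^\kappa}$. Suppose that $G$ is holomorphic near $\supp\chi+i[0,y_D]$ and satisfies $|G(x+iy)|\leq Ce^{-cDy}$ there. Stokes' theorem then gives
\begin{equation}\label{eq:shift}
\Big|\int\chi G\,dx\Big|\leq Ce^{-c'D^\kappa}.
\end{equation}

\begin{proof}[Proof of (a)]
Let $I(\zeta)=\int\chi e^{i\Theta-i\zeta x}dx$. Since $|I|\leq C$ and $\hat k$ is even, it suffices to show that $\int\ip\zeta\hat k|I|\,d\zeta=o(A(x_*))$. Fix $x'<x''<x_*$ with $\supp\chi\subset(-\infty,x']$. The range $|\zeta|\geq\xi(x'')$ contributes at most $\Xi^CA(x'')$.

For $|\zeta|<\xi(x'')$, put $D=\xi(x')-\zeta$. Then $c\tau^{-2}\leq D\leq3\Xi$, and $\xi-\zeta\geq D$ on $\supp\chi$ because $\xi$ decreases. As $|\xi'|\leq C\tau^{-2}$ and $y_D\to0$, we have $\operatorname{Re}\xi-\zeta\geq D/2$ on $\supp\chi+i[0,y_D]$. So $|I(\zeta)|\leq Ce^{-cD^\kappa}$ by \eqref{eq:shift}. Also $\hat k(\zeta)\leq A(x')e^{C\tau D}$, and $\tau D\leq C\Xi^{\beta-\kappa}D^\kappa=o(D^\kappa)$. This range therefore contributes at most $\Xi^CA(x')$. Both contributions are $o(A(x_*))$ by \eqref{eq:A}.
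\end{proof}

\begin{proof}[Proof of (b)]
By Poisson summation, in the sense of distributions,
\[\nu:=\comb(\Theta,\chi g)-\chi g\cos\Theta=\chi g\sum_{m=3,5,\dots}\cos(m\Theta).\]
If $|\zeta|\leq2\Xi$ and $m\geq3$, then $\operatorname{Re}(m\Theta')\pm\zeta\geq m\Xi/4$ near $J$. Applying \eqref{eq:shift} with $D=m\Xi$ and summing over $m$ gives $|\hat\nu(\zeta)|\leq Ce^{-c\Xi^\kappa}$. For all other $\zeta$ we use $|\hat\nu|\leq C$. Hence
\[\|k*\nu\|_\cH^2=\frac1{2\pi}\int\hat k|\hat\nu|^2\,d\zeta\leq Ce^{-c\Xi^\kappa}+\Xi^Ce^{-2^\beta N}\leq e^{-1.4N}.\qedhere\]
\end{proof}

\begin{proof}[Proof of (c) and (d)]
The function $\exp(-r^{\beta/2})$ is completely monotone, so it is the Laplace transform of a probability measure $\nu$ on $(0,\infty)$. Thus
\[k(v)=\int(4\pi s)^{-1/2}e^{-s-v^2/(4s)}\,d\nu(s).\]
It follows that $k$ extends holomorphically to $\{\operatorname{Re}v^2>0\}$, continuously up to the origin, with $|k(v)|\leq k(\sqrt{\operatorname{Re}v^2})\leq k(0)$. Part (c) follows from \eqref{eq:shift} with $D=\Xi$ and $G(x')=k(x-x')e^{i\psi(x')}$.

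For (d), let $\Gamma$ be the contour obtained by rotating both halves of the real axis through the angle $\pi/8$ into the lower half plane. For complex $x$ with $|x|\leq4\ell$, define the holomorphic function
\[F(x)=\int_{v\in\Gamma,\ |v|\leq32\tau}k(v)\,e^{i\psi(x-v)}\,dv .\]
Let $x$ be real and in a fixed compact subset of the interior of $\{\chi=1\}$. Apply Stokes' theorem to $\tilde\chi G$ on the region $0\leq\operatorname{Im}x'\leq\min(y_\Xi,\tan(\pi/8)|\operatorname{Re}x'-x|)$. There $|e^{i\psi(x')}|\leq e^{-0.9\,\Xi\operatorname{Im}x'}$, and $\tilde\chi=1$ on the two slanted edges. We obtain
\[k*(\chi e^{i\psi})(x)=F(x)+O(e^{-3N}).\]

It remains to evaluate $F$ for complex $x$. Write $\xi=\xi(x)$, $t=t(\xi)$ and $\psi(x-v)=\psi(x)-\xi v+P(v)$. By \eqref{eq:ode}, $\xi'=O(\tau^{-2})$ and $\xi''=O(\tau^{-3}/N)$. So for every fixed $K$,
\[P(v)=\xi'(x)\,v^2/2+O(1/N)\qquad\text{on the disc }|v|\leq K\tau .\]
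Thus $e^{iP(v)}=\sum_nc_nv^n$ with $|c_n|\leq C_K(K\tau)^{-n}$. Take $K\geq32e^3$. On $|v|\leq32\tau$, truncating the series at $n\leq N$ costs $O(e^{-3N})$. On $\Gamma$, the truncated series is at most $CNe^{\Xi|v|/K}$, while $|e^{-i\xi v}|\leq e^{-\Xi|v|/4}$. So extending the integral of the truncated series to all of $\Gamma$ also costs $O(e^{-3N})$. Finally, $\int_\Gamma k(v)v^ne^{-i\xi v}dv=i^n\hat k^{(n)}(\xi)$. This holds for real $\xi>0$ by rotating the contour, and for our $\xi$ by analytic continuation. Therefore
\begin{equation}\label{eq:series}
e^{-i\psi(x)}F(x)=\sum_{n\leq N}c_ni^n\hat k^{(n)}(\xi)+O(e^{-3N}).
\end{equation}
For $1\leq n\leq N$ and $|\zeta|=n/(2\tau)\leq\Xi/2$, Taylor's formula gives $\hat k(\xi+\zeta)/\hat k(\xi)=\exp(-t\zeta+O(n^2/N))$. This differs from $e^{-t\zeta}$ by at most $e^{Cn}/N$. Cauchy's estimate on that circle yields
\[\big|\hat k^{(n)}(\xi)/\hat k(\xi)-(-t)^n\big|\leq(C_1\tau)^n/N ,\]
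where $C_1$ does not depend on $K$. Take $K\geq2C_1$ as well. Since $|\hat k(\xi)|\geq e^{-2N}$, \eqref{eq:series} becomes
\[F(x)=A(x)e^{i\psi(x)}\big(e^{iP(-it)}+O(1/N)\big).\]
By \eqref{eq:ode}, $P(-it)=\pi-N^{-3/4}+O(1/N)$. Hence $F=-A\exp(i\psi-iN^{-3/4}+\rho/N)$, with $\rho$ holomorphic and bounded on $|x|<4\ell$. Write $\rho=\rho_1+i\rho_2$, where $\rho_1(x)=(\rho(x)+\overline{\rho(\bar x)})/2$. Both $\rho_1$ and $\rho_2$ are regular, and taking real parts proves (d).
\end{proof}

\end{document}
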